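# The admissible range of the Local Rademacher Complexity for linear classifiers in general position

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Local VC-Entropy is the logarithm of the number of labelings of a sample that make at most $k$ errors. For a general class, it confines the Local Rademacher Complexity only to a wide range. We show that this range nearly collapses for affine classifiers in $\mathbb R^d$, on every sample of size $n$ in general position, with arbitrary labels and $k\le n/3$. The relevant quantity is the entropy in excess of $d\ln k$. We prove a converse to the finite class lemma in terms of this excess, with the optimal leading constant. As a consequence, if some classifier makes at most $k/2$ errors, the entropies at radii $k/2$ and $2k$ bound the complexity at radius $k$ from below and from above by the same expression, up to a factor $O(\sqrt{\ln 3d})$. Under the same assumptions, the complexity is always at least of order $\min\{k,\sqrt{kd}\}/n$, so localization never removes the dimension.

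**Keywords:** Local Vapnik–Chervonenkis entropy; Local Rademacher Complexity; Linear classifiers; Hyperplane arrangements; Complexity measures

## 1. Introduction

Local complexity measures describe a hypothesis class through its members with small error. The best known is the Local Rademacher Complexity (Bartlett, Bousquet, & Mendelson, 2005; Koltchinskii, 2006). Oneto, Anguita, and Ridella (2016) introduced a combinatorial counterpart, the Local VC-Entropy. Extending the framework of Anguita, Ghio, Oneto, and Ridella (2014), they found an admissible range for either measure given the other.

For general classes such a range has to be wide (see also Barvinok & Samorodnitsky, 2001). If the error sets are $M$ disjoint sets of size $k\gg\ln M$, their expected largest sum of random signs is about $\sqrt{2k\ln M}$, which is the upper bound of the finite class lemma (Massart, 2000). If they are $M$ singletons, the entropy is the same and this sum is at most $1$. We ask where in the range linear classifiers fall, and whether the answer depends on the data.

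Much is known about upper bounds, through Alexander's capacity (Giné & Koltchinskii, 2006), local packing numbers (Zhivotovskiy & Hanneke, 2018), and the counting and packing of shallow halfspaces (Clarkson & Shor, 1989; Ezra, 2014). The local lower bounds that we know of concern worst-case data (Kontorovich & Larsen, 2026; Zhivotovskiy & Hanneke, 2018) or special distributions, such as uniform and log-concave ones (Balcan & Long, 2013; Bárány & Larman, 1988; Long, 1995). Sudakov's minoration applies to any sample, but it requires well-separated labelings, which a count does not provide.

In this work we prove lower bounds that hold on every sample in general position. Linear classifiers turn out to behave like the disjoint sets, once $d\ln k$ is subtracted from the entropy and some room is allowed in the radius. The main tool is a walk on the hyperplane arrangement that raises random signs as it moves. Planting a structure in random data and counting preimages is familiar from the sunflower lemma of Alweiss, Lovett, Wu, and Zhang (2021). The walk, and the resulting converse to the finite class lemma, appear to be new.

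Section 2 gives the definitions and the geometry, and Section 3 proves the lower bounds. Section 4 derives the admissible range. Section 5 deals with computation, and Section 6 draws the conclusions.

## 2. Local complexities of linear classifiers

Let $\mathcal F$ be the class of functions $x\mapsto\operatorname{sign}\langle w,x\rangle$ on $\mathbb R^{d+1}$, with $d\ge1$. Affine classifiers in $\mathbb R^d$ are obtained by appending a coordinate equal to $1$. Fix a sample $(X_i,Y_i)_{i\le n}$ with $n>d$ and arbitrary labels $Y_i\in\{\pm1\}$. **Throughout, the sample is in general position:** any $d+1$ of the $X_i$ are linearly independent. This holds almost surely for independent draws from a density. The letters $c,C$ denote positive absolute constants.

Put $z_i=Y_iX_i$ and, for $w$ on the unit sphere,
$$E(w)=\{i:\langle w,z_i\rangle<0\},\qquad Z(w)=\{i:\langle w,z_i\rangle=0\}.$$
The hyperplanes $z_i^\perp$ cut the sphere into cells. The *error sets* are the sets $E(w)$ with $Z(w)=\emptyset$, one for each cell. By general position, any set that agrees with some $E(w)$ outside $Z(w)$ is an error set. Let $\mathcal E_k$ be the family of error sets of size at most $k$.

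With $S_E(\sigma)=\sum_{i\in E}\sigma_i$ and independent Rademacher signs $\sigma_i$, define
$$H(k)=\ln\max\{1,|\mathcal E_k|\},\qquad \rho(k)=\mathbb E\max_{E\in\mathcal E_k}S_E(\sigma).\tag{1}$$
At radius $r=k/n$, the empirical Local VC-Entropy is $H(k)$, and the Local Rademacher Complexity is
$$\widehat{LR}_n(\mathcal F,r)=\mathbb E\sup_{f:\,\widehat L_n(f)\le r}\frac1n\sum_i\sigma_if(X_i)=\frac{2\rho(k)}n,$$
where $\widehat L_n$ is the empirical error. Whenever $\rho(k)$ appears, $k\ge1$ is an integer and $\mathcal E_k\ne\emptyset$, so $\rho(k)\ge0$. The *excess entropy* is
$$\Phi_k(j)=\max\{0,\ H(j)-d\ln k\}.\tag{2}$$

Let $I(\theta)=\frac{1+\theta}2\ln(1+\theta)+\frac{1-\theta}2\ln(1-\theta)$ on $[0,1]$. Then $I'=\operatorname{artanh}$, $I''\ge1$ and $\theta^2/2\le I(\theta)\le\theta^2$. Let $\psi$ be the inverse of $I$, extended by $\psi=1$ beyond $\ln 2$. It is concave and subadditive, with $\min\{1,\sqrt x\}\le\psi(x)\le\sqrt{2x}$ and $\psi(x)\sim\sqrt{2x}$ as $x\to0$. For $M$ sets of size at most $k$, the inequality $\exp(\beta\,\mathbb E\max S_E)\le M\cosh^k\beta$ gives the finite class lemma:
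$$\mathbb E\max_ES_E\le k\,\psi\Big(\frac{\ln M}k\Big)\le\sqrt{2k\ln M}.\tag{3}$$

A *vertex* is a point $v$ with $|Z(v)|=d$. A *walk* starts at a vertex $v$ with $Z(v)=\{b_1<\dots<b_d\}$ and current set $E=E(v)$. It has $d$ legs.

Leg $m$ follows the great circle contained in the hyperplanes $c_1,\dots,c_{m-1},b_{m+1},\dots,b_d$, in the direction that makes $\langle w,z_{b_m}\rangle$ positive. It crosses $t_m<n-d$ hyperplanes, switching the membership of each in $E$. It then stops on the next hyperplane, called $c_m$, without switching it.

The first $n-d$ hyperplanes along a leg are distinct and are met one at a time. The current set agrees with $E(w)$ outside $Z(w)$, so it is always an error set.

**Lemma 2.1.**

(a) At least $2^{-d}|\mathcal E_j|$ vertices satisfy $|E(v)|\le j$.

(b) At most $2(2T)^d$ walks with all $t_m<T$ have a given sequence of stops $(c_1,\dots,c_d)$.

(c) For $0<u\le n$, every error set has at least $(u/4d^2)^d$ error sets within Hamming distance $u$.

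*Proof.* (a) The closure of the cell of $E$ contains a vertex $v$, for which $E(v)\subseteq E$. Each vertex touches $2^d$ cells.

(b) There are two possible endpoints. Going backwards, the direction of leg $m$ and the number $t_m$ determine its starting point and $b_m$.

(c) This is a variant of a lemma of Chazelle and Welzl (1989). We may assume $u\ge4d$. Put $T=\lfloor u/d\rfloor-1\ge u/(2d)$, and start at a vertex of the given cell. The $T^d$ walks with all $t_m<T$ have distinct sequences of stops, so they reach at least $T^d/d!$ vertices. Every cell touching one of these is within distance $d(T+1)\le u$.

Take generic linear functionals $g,g'$, and project centrally onto the two charts $g=\pm1$. In its chart, each vertex is the unique minimizer of $g'$ over the closure of some adjacent cell. This assigns each cell at most twice, so there are at least $T^d/(2\,d!)\ge(u/4d^2)^d$ cells. ∎

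## 3. Lower bounds on the Local Rademacher Complexity

Our main result is a converse to Eq. (3).

**Theorem 3.1.** Let $0\le j<k\le n/3$ be integers, $s=k-j$, and $0\le\phi\le\Phi_k(j)$. Then
$$\rho(k)\ \ge\ s\,\psi(\phi/s)-16\sqrt{kd\ln(3d+\phi)}.\tag{4}$$

The idea is to walk from a random vertex with few errors, raising some signs on the newly acquired errors. The walk stops on any hyperplane whose crossing would noticeably affect a smoothed maximum of the sums $S_E$. A walk that stops $d$ times ends at a vertex that is easy to guess from the signs, and there are too many starting points for this to be common. So the walk usually builds a large sum without affecting the maximum, which must have been large already.

*Proof.* **Step 1: parameters.** We may assume $\phi\le s\ln2$. Put
$$\Lambda=3d+\phi,\qquad D=d\ln\Lambda\ge d,\qquad a=\sqrt{kD},\qquad\theta_*=\psi(\phi/s),$$
so that $\phi\le s\theta_*^2\le2\phi$. If $s\theta_*\le16a$ there is nothing to prove. Otherwise $\phi\ge128Dk/s$. Hence $128D\le\phi\le s$ and $k/s\le\phi$, and also $n-d\ge2k$. Define
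$$\theta=\theta_*-8a/s\in[\theta_*/2,1),\qquad\beta=\operatorname{artanh}\theta,\qquad\gamma=\phi/a,$$
$$\lambda=d(e^{2\gamma}-1),\qquad\kappa=d\theta\lambda,\qquad\kappa_1=\min\{1,\kappa\}.$$
Taylor's formula for $I$, and $d\phi\le D\,k\theta_*=a^2\theta_*$, give respectively
$$sI(\theta)\le\phi-8\beta a-32D,\qquad d\gamma\le\theta_*a\le2\beta a.\tag{5}$$
Moreover $k\theta\gamma\le\phi\sqrt{2\phi k/(sD)}\le\sqrt2\,\phi^2$. Therefore
$$k\kappa\le3d^2\phi^2e^{2\gamma},\qquad k\kappa_1\le23d^2\phi^2.\tag{6}$$
The second bound follows from the first if $\gamma\le1$, and from $k\le a^2<\phi^2$ otherwise.

**Step 2: routes.** Let $\mathcal A$ be the set of vertices with $|E(v)|\le j$. By Lemma 2.1(a), $|\mathcal A|\ge(k/2)^de^\phi$.

For a walk from $v\in\mathcal A$, let $P=E\setminus E(v)$ be its current set of new errors. We terminate the walk as soon as $|P|=s$, and say that it *escapes*. If it makes its $d$th stop first, it is *trapped*. Before termination $|E|\le k-1$, so every leg ends within its first $2k-1\le n-d$ hyperplanes.

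A terminated walk is called a *route*. A route $\omega$ with $m$ stops is determined by $v$ and $t_1,\dots,t_m<2k$. Denote its final sets by $E_\omega\in\mathcal E_k$ and $P_\omega$, and give it weight $q(\omega)=\kappa_1^m/|\mathcal A|$. By Eq. (6) and $\Lambda^2\ge12d\phi$,
$$\sum_\omega q(\omega)\le(1+2k\kappa_1)^d\le e^{4D}.\tag{7}$$

For $\tau\in\{\pm1\}^n$ and a set of indices $A$, let
$$W_A(\tau)=\sum_{\omega:\,A\subseteq E_\omega}q(\omega)e^{\gamma S_{E_\omega}(\tau)},\qquad\pi_\tau(i\mid A)=\frac{W_{A\cup\{i\}}(\tau)}{W_A(\tau)},$$
with $0/0=0$. Then $\sum_i\pi_\tau(i\mid A)\le k$. If $W_A>0$, flipping $\tau_i$ multiplies $W_A$ by $1+(e^{\pm2\gamma}-1)\pi_\tau(i\mid A)$. It therefore changes $\ln W_A$ by at most $(\lambda/d)\,\pi_\tau(i\mid A)$ in absolute value.

**Step 3: a random route.** Draw $\sigma$ uniformly. Declare each $i$ with $\sigma_i=-1$ *active*, independently with probability $\theta$. Start from a uniform $v\in\mathcal A$. At every moment, the current sign vector $\tau$ is $\sigma$ with the active coordinates in the current set $P$ raised to $+1$.

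Put $A_0=\emptyset$. Leg $m$ receives an independent budget, uniform on $[0,1]$. Inactive hyperplanes are crossed for free. Crossing an active hyperplane $i$ costs
$$\lambda\sum_{l<m}\pi_\tau(i\mid A_l).$$
If the remaining budget covers this cost, the walk pays and crosses. Otherwise it stops with $c_m=i$. In that case we set $A_m=A_{p(m)}\cup\{c_m\}$, where $p(m)<m$ is the first index of a largest term in the sum. That term is positive, so $W_{A_m}>0$.

Each leg changes each existing $\ln W_{A_l}$ by at most $1/d$ in total. Thus each $W_{A_l}$ changes by a factor of at most $e$ between any moment after its creation and termination. From now on, $\tau$ denotes the final sign vector. We have
$$W_\emptyset(\tau)\le e\,W_\emptyset(\sigma).\tag{8}$$
Also, the largest term at the $m$th stop is at most $e^2\pi_\tau(c_m\mid A_{p(m)})$.

**Step 4: the law of $(\omega,\tau)$.** Fix a route $\omega$. Raising the active coordinates in $P_\omega$ produces a vector with law
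$$\nu_\omega(\tau)=2^{-n}\prod_{i\in P_\omega}(1+\theta\tau_i).$$
Conditionally on this vector, coordinates are active independently, each with probability at most $\theta$.

Given $\sigma$ and the active set, all costs along $\omega$ are determined. To follow $\omega$, the walk needs the right starting vertex, and its distinct stops $c_m$ must be active. The budget of each leg that ends in a stop must also fall in an interval of length at most $\lambda d$ times the largest term. This term is at most $1$, and so
$$\mathbb P(\omega,\tau)\le q(\omega)\nu_\omega(\tau).\tag{9}$$
For a trapped route with stops $c=(c_1,\dots,c_d)$, the last observation of Step 3 gives
$$\mathbb P(\omega,\tau)\le\frac{(e^2\kappa)^d}{|\mathcal A|}\,\Pi_\tau(c)\,\nu_\omega(\tau),\qquad\Pi_\tau(c)=\sum_p\prod_{m=1}^d\pi_\tau(c_m\mid A_{p(m)}).\tag{10}$$
Here $p$ runs over the $d!$ maps with $0\le p(m)<m$, and the sets $A_m$ are built from $c$ and $p$. Summing over $c_d,\dots,c_1$ in this order shows that $\sum_c\Pi_\tau(c)\le d!\,k^d$.

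**Step 5: three unlikely events.** Let $\mathcal B_1$ be the event that
$$S_{E_\omega}(\tau)<\theta|P_\omega|-4a\qquad\text{or}\qquad S_{P_\omega}(\tau)>\theta|P_\omega|+4a.$$
Under $\nu_\omega$, each sum has mean $\theta|P_\omega|$ and at most $k$ independent terms. Hoeffding's inequality and Eqs. (7) and (9) give $\mathbb P(\mathcal B_1)\le2e^{4D-8D}$. Outside $\mathcal B_1$, Eq. (5) gives
$$\ln\big(2^n\nu_\omega(\tau)\big)=|P_\omega|I(\theta)+\beta\big(S_{P_\omega}(\tau)-\theta|P_\omega|\big)\le h:=\phi-4\beta a-32D.$$

Let $\mathcal B_2$ be the event that $\mathcal B_1$ does not occur and the walk is trapped. By Eq. (10) and Lemma 2.1(b),
$$\mathbb P(\mathcal B_2)\le\frac{e^h(e^2\kappa)^d}{|\mathcal A|}\,2(4k)^d\,d!\,k^d\le2e^{h-\phi}(8e^2d\,k\kappa)^d.$$
By Eqs. (5) and (6), the last factor is at most $e^{2d\gamma}(24e^2d^3\phi^2)^d\le e^{4\beta a+5D}$. Hence $\mathbb P(\mathcal B_2)\le2e^{-27D}$.

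Put $y=\theta s-4a$ and $G(\tau)=\{\omega':S_{E_{\omega'}}(\tau)\ge y\}$. Let $\mathcal B_3$ be the event that $\mathcal B_1$ does not occur, $\omega\in G(\tau)$, and $q(G(\tau))<e^{-\phi}$. By Eq. (9), $\mathbb P(\mathcal B_3)\le e^{h-\phi}\le e^{-32D}$.

**Step 6: conclusion.** Let $M=\max_{E\in\mathcal E_k}S_E(\sigma)$. Outside the three events the walk escapes, so $\omega\in G(\tau)$ and $q(G(\tau))\ge e^{-\phi}$. By Eqs. (7) and (8),
$$e^{\gamma y-\phi}\le W_\emptyset(\tau)\le e^{1+4D+\gamma M}.$$
Hence $M\ge y-2\phi/\gamma=s\theta_*-14a>0$, except with probability at most $5\Lambda^{-4}$. Finally, $5\Lambda^{-4}s\theta_*\le\sqrt k$, and $\mathbb E\max\{-M,0\}\le\sqrt k$ by comparison with one fixed error set. Therefore $\rho(k)\ge s\theta_*-14a-2\sqrt k$, which implies Eq. (4). ∎

Theorem 3.1 is informative when the excess entropy is large compared with $d\ln 3d$. The next result needs no assumption on the entropy.

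**Theorem 3.2.** Let $0\le j<k\le n/3$ be integers with $\mathcal E_j\neq\emptyset$, and let $s=k-j$. Then
$$\rho(k)\ge c\min\{s,\sqrt{sd}\}.$$

We use three known results.

- **Forster (2002).** Vectors in general position in $\mathbb R^{d+1}$ can be turned, by one invertible linear map and positive rescalings, into unit vectors with $\frac1n\sum_iz_iz_i^\top=\mathrm{Id}/(d+1)$.
- **Upper Bound Theorem (McMullen, 1970).** For even $m$, an $m$-dimensional polytope with at most $u$ facets has at most $2\binom u{m/2}$ vertices.
- **Sudakov's minoration for signs (Talagrand, 2014, Chapter 5).** For $M$ sets at pairwise Hamming distance at least $u$, $\mathbb E\max S_E\ge c\min\{u,\sqrt{u\ln M}\}$.

*Proof.* Take $E_0\in\mathcal E_j$ and reverse the labels on $E_0$. This replaces each error set $E$ by $E\triangle E_0$. It also turns $S_E-S_{E_0}$ into the sum over $E\triangle E_0$ of a new Rademacher vector. So it suffices to bound $\rho(s)$ when some $w^*$ satisfies $\langle w^*,z_i\rangle>0$ for all $i$.

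At a vertex of the cell of $w^*$, all subsets of $d$ indices are error sets, so $\rho(s)\ge\min\{s,d\}/2$. A generic path from $w^*$ to $-w^*$ meets an error set of size $s$, so $\rho(s)\ge c\sqrt s$. We may therefore assume that $d$ and $s/d$ exceed large absolute constants. Replacing $s$ by $\lfloor s/4\rfloor$, we may also assume $s\le n/10$.

**Step 1: a subspace in which every direction makes many errors.** This step is in the spirit of Klartag (2010). Put the $z_i$ in Forster's position. Let $m$ be the largest even integer below $c_0d$, for a small constant $c_0$, and let $G$ be a $(d+1)\times m$ standard Gaussian matrix. The function
$$F(w)=\frac1n\sum_i\min\{1,\max\{0,-\langle w,z_i\rangle\}\}$$
is $(d+1)^{-1/2}$-Lipschitz, and its Gaussian mean exceeds $0.3$. By Gaussian concentration, with high probability $F(G\xi)\ge0.25$ on a $1/30$-net of the unit sphere of $\mathbb R^m$ of size at most $61^m$, and $\|G\|\le3\sqrt{d+1}$. Then $F(G\xi)\ge0.15$ for every unit $\xi$.

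Fix such a $G$. For every $\xi\neq0$, more than $n/10$ indices satisfy $\langle G\xi,z_i\rangle<0$. As holds almost surely, we may also require that the affine functions $\ell_i(\xi)=\langle w^*+G\xi,z_i\rangle$ have coefficient vectors in general position in $\mathbb R^{m+1}$.

**Step 2: a random error set.** Let $R$ contain each index independently with probability $p$. Maximize a fixed generic linear function of $\xi$ subject to $\ell_i(\xi)\ge0$ for $i\in R$. If the program is bounded, its optimum has exactly $m$ tight constraints, forming a set $B$. The set $V=V_B$ of all constraints violated by this optimum is an error set.

We count such sets as in Clarkson (1993). A possible basis $B$ occurs exactly when $B\subseteq R$ and $R\cap V_B=\emptyset$. The program is bounded whenever $R$ omits at most $n/10$ indices. Thus, as $p\to1$,
$$\sum_Bp^m(1-p)^{|V_B|}=1-O\big((1-p)^{\lfloor n/10\rfloor+1}\big).$$
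Comparing coefficients, exactly $\binom{l+m-1}l$ bases have $|V_B|=l$, for each $l\le n/10$. On this range, $|V|$ therefore has negative binomial probabilities.

Take $p=2m/s\le1/50$. The negative binomial law then has mean $(1-p)s/2$ and variance at most $s^2/(4m)$. So, with probability at least $1/2$, the set $V$ exists and $0.45s\le|V|\le s$.

**Step 3: this set is spread out.** Fix a set $U$ with $0.45s\le|U|\le s$, a small absolute constant $\varepsilon$, and $t=\lceil0.8m\rceil$. We bound the probability that $V$ exists and $|U\setminus V|\le\varepsilon s$.

Regard $(-\ell_i)_{i\in U}$ as a sample in $\mathbb R^{m+1}$. Call a $t$-subset of $U$ *shallow* if it lies in an error set of this sample of size at most $\varepsilon s$. The set $U\setminus V$ is an error set of this sample, and it contains $R\cap U$. By Chernoff's bound, $|R\cap U|\ge t$ except with probability $e^{-cm}$. It remains to bound the probability that $R$ contains a shallow set.

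We use the sampling argument of Clarkson and Shor (1989). Consider $u>m$ vectors in general position in $\mathbb R^{m+1}$. A vertex with at most $m$ errors is an error-free vertex of a uniformly random subsample with probability at least $4^{-m}$. The Upper Bound Theorem and Lemma 2.1(a) then bound the number of error sets of size $t$ by $2^{3m+1}\binom u{m/2}$. For $u\le m$, the number is at most $2^m$.

Now subsample $U$ at rate $\eta=m/(\varepsilon s)\le1/2$. Each shallow set becomes an error set of the subsample with probability at least $\eta^t(1-\eta)^{\varepsilon s}\ge\eta^te^{-2m}$. If $u$ is the size of the subsample, then $\mathbb E\binom u{m/2}\le(2e/\varepsilon)^{m/2}$. Hence there are at most $C^m\varepsilon^{-m/2}\eta^{-t}$ shallow sets. Since $p/\eta=2\varepsilon$, the set $R$ contains one with probability at most
$$C^m\varepsilon^{-m/2}(2\varepsilon)^{0.8m}\le e^{-m},$$
once $\varepsilon$ is small enough.

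Thus $V$ is within distance $\varepsilon s$ of $U$ with probability at most $2e^{-cm}$. A maximal $\varepsilon s$-separated family of error sets with sizes in $[0.45s,s]$ therefore has at least $e^{cm}/4$ members. Sudakov's minoration completes the proof. ∎

## 4. The admissible range for linear classifiers

The matching upper bound follows from standard packing and chaining arguments.

**Theorem 4.1.** Let $k\le n$, $0<\varepsilon\le1$ and $\phi\ge\Phi_k((1+\varepsilon)k)$. Then
$$\rho(k)\le k\,\psi(\phi/k)+C\sqrt{kd\ln\frac{3d+\phi}\varepsilon}.$$

*Proof.* Let $u_l=2^{-l}\varepsilon k/(1+\phi)$ and $B=d\ln(4d^2(1+\phi)/\varepsilon)$. Let $\mathcal N_l$ be a maximal subfamily of $\mathcal E_k$ with pairwise distances greater than $2u_l$. The balls of radius $u_l$ around its members are disjoint and lie in $\mathcal E_{(1+\varepsilon)k}$. Lemma 2.1(c) gives $\ln|\mathcal N_l|\le\phi+B+ld$.

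For large $l$ we have $\mathcal N_l=\mathcal E_k$. Link each member of $\mathcal N_{l+1}$ to a member of $\mathcal N_l$ within distance $2u_l$. Applying Eq. (3) to $\mathcal N_0$ and to the signed differences along the links gives
$$\rho(k)\le k\,\psi\Big(\frac{\phi+B}k\Big)+\sum_{l\ge0}2\sqrt{u_l\big(\phi+B+(l+1)d\big)}\le k\,\psi(\phi/k)+C\sqrt{kB}.\qquad∎$$

Combining the three theorems gives the range.

**Corollary 4.2.** Let $k\le n/3$ and $\mathcal E_{k/2}\ne\emptyset$. Put $\Gamma_k(j)=\min\{k,\sqrt{k(d\ln3d+\Phi_k(j))}\}$. Then
$$\frac c{\sqrt{\ln3d}}\,\Gamma_k(k/2)\ \le\ \rho(k)\ \le\ C\,\Gamma_k(2k).$$

*Proof.* For the upper bound, use $\rho(k)\le k$, Theorem 4.1 with $\varepsilon=1$, and $d\ln(3d+\phi)\le d\ln3d+\phi$.

For the lower bound, take $j=\lfloor k/2\rfloor$ and $\phi=\min\{\Phi_k(j),k-j\}$. If $\phi\ge C'd\ln3d$ for a large constant $C'$, Theorem 3.1 gives $\rho(k)\ge c\sqrt{k\phi}\ge c\,\Gamma_k(j)/2$. Otherwise $\Gamma_k(j)\le C\min\{k,\sqrt{kd\ln3d}\}$, and Theorem 3.2 applies. ∎

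The leading constants in Theorems 3.1 and 4.1 agree. Fix $d$, and consider samples with $k\le n/3$ for which $\Phi_k(2k)\to\infty$, $\Phi_k(2k)=o(k)$, and $\Phi_k(j)\sim\Phi_k(2k)$ for some $j=o(k)$. Then
$$\widehat{LR}_n(\mathcal F,r)\sim2\sqrt{\frac{2r\,\Phi_k(k)}n}.$$
Outside a small set of scales, no such regularity needs to be assumed.

**Corollary 4.3.** Let $0<\delta<1$ and $\Lambda=3d+2d\ln n$. Among the radii $k=2^i\le n/3$ with $\mathcal E_k\neq\emptyset$, all but at most $\delta\ln n$ satisfy
$$\Big|\rho(k)-k\,\psi\big(\Phi_k(k)/k\big)\Big|\le C\sqrt{\frac{kd\ln\Lambda}\delta}.$$

*Proof.* There are at most $2n^d$ cells (Cover, 1965), so $H\le2d\ln n$. Put $b=\lceil\log_2\Lambda\rceil$ and $\Delta_i=H(2^{i+1})-H(2^{i-b})$. By telescoping, $\sum_i\Delta_i\le2(b+1)d\ln n$. Hence $\Delta_i\le2(b+1)d/\delta$ with at most $\delta\ln n$ exceptions.

Apply Theorem 3.1 with $j=\lfloor2^{-b}k\rfloor$ and $\phi=\Phi_k(j)$, noting that
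$$s\psi(\phi/s)\ge k\psi(\phi/k)-j\sqrt{2\phi/k}\ge k\psi(\phi/k)-\sqrt{2k}.$$
Apply Theorem 4.1 with $\varepsilon=1$ and $\phi=\Phi_k(2k)$. The main terms $k\psi(\Phi_k(j)/k)$ and $k\psi(\Phi_k(2k)/k)$ enclose $k\psi(\Phi_k(k)/k)$. By subadditivity, they differ by at most $\sqrt{2k\Delta_i}$. ∎

For separable data this covers all but a fraction $O(\delta)$ of the dyadic radii. Two planar examples show that the restrictions in Theorem 3.1 are needed.

**Example 4.4 (general position).** Place $2N$ positive points on a circle, and repeat every second one $k+1$ times. Then $\mathcal E_k$ consists of the empty set and $N$ singletons. Thus $H(1)=\ln(N+1)$, while $\rho(k)\le1$.

**Example 4.5 (the room $k-j$).** Place $N\gg k$ equally spaced positive points on a circle, and $j-1$ generic negative points very close to its centre. Each member of $\mathcal E_k$ consists of the central points and an arc of at most $k-j+1$ points. Hence $H(j)=\ln(N+1)$ and
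$$\rho(k)\le\sqrt{2(k-j+1)\ln(kN+1)}.$$
If $j/k$ is fixed in $(0,1)$ and $\ln k\ll\ln N\ll k$, this matches Eq. (4) asymptotically. So $s$ cannot be replaced by $k$.

## 5. Computational aspects

The bounds can be evaluated without solving any learning problem. Let $p_j$ be the fraction of the $2\binom nd$ vertices that have at most $j$ errors. Theorems 3.1 and 4.1 remain true with $H(j)$ replaced by $\ln\big(2^{d+1}\binom ndp_j\big)$. Indeed, the proof of the first uses only the number of these vertices, and Lemma 2.1(a) handles the second.

The resulting excess entropy is positive only if $p_j\ge r^d/4$, where $r=k/n$. By Chernoff's bound, $Cr^{-d}\ln(2/\delta)$ random vertices determine it within $\ln2$, with probability $1-\delta$. Each draw requires a hyperplane through $d$ sample points and one count of errors. For fixed $d$ and $r$, the number of draws does not depend on $n$.

## 6. Conclusions

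For linear classifiers on a sample in general position, counting the labelings with few errors gives a lower bound on the Local Rademacher Complexity as well as an upper bound. In fixed dimension, the two agree up to constant factors and a constant rescaling of the radius. They agree asymptotically when the excess entropy is large and varies slowly. We do not know whether the factor $\sqrt{\ln3d}$ in Corollary 4.2 can be removed by a finer normalization of the entropy.
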